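# A note on the norming constant of Chebyshev and Gauss–Jacobi grids for total degree polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that, for polynomials of total degree $n$ on the hypercube, the product grid of $s\ge n+1$ Gauss–Jacobi points with $\alpha\ge\beta\ge-1/2$ has in every dimension exactly the univariate norming constant. In particular, the grid of $(n+1)^d$ Chebyshev points has constant at most $1+\frac2\pi\log(n+1)$. For symmetric weights the restriction $\alpha\ge-1/2$ is sharp. For the Chebyshev–Lobatto grid with $n+1$ points per axis the identity can fail, but the constant still has order $\log n$, uniformly in the dimension. Interval estimates for polynomial optimization follow.

**2020 AMS subject classification:** 41A17, 41A63, 33C45, 90C26.

**Keywords:** norming sets, polynomial meshes, hypercube, Chebyshev grids, Gauss–Jacobi quadrature, polynomial optimization.

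## 1 Introduction

In this note we ask how well the values of a total degree polynomial on a Chebyshev grid control it on the hypercube $K=[-1,1]^d$, and whether the best constant grows with $d$.

We write $\mathbb P_n^d$ for the real polynomials in $d$ variables of total degree at most $n$, where $n\ge1$, and $\|f\|_X$ for the sup-norm on a set $X$. The *Chebyshev points* are the $s$ zeros of $T_s$, and the *Chebyshev–Lobatto points* are $\mathcal C_s=\{\cos(j\pi/s),\ 0\le j\le s\}$.

**Definition 1** *The norming constant of degree $n$ of a finite set $X\subset K$ is*
$$c_n(X)=\sup\{\|p\|_K:\ p\in\mathbb P_n^d,\ \|p\|_X\le1\}.$$

This is the basic quantity in the theory of polynomial meshes [3]. For $n+1$ points of $[-1,1]$ it is the Lebesgue constant of interpolation. For a product grid, arguing one variable at a time gives
$$c_n(Z)\le c_n(Z^d)\le c_n(Z)^d .\tag{1}$$

By means of the Dubiner distance, Piazzon and Vianello [9] extended to the hypercube an inequality of Ehlich and Zeller [5]. If $Z$ is $\mathcal C_s$ or the set of $s$ Chebyshev points, then
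$$c_n(Z^d)\le\frac1{\cos(\pi n/(2s))},\qquad s>n.\tag{2}$$
They applied it, with $s=mn$ and $m\ge2$, to polynomial optimization. Later it was used to certify Lebesgue constants [2]. Jacobi points were studied as norming sets in [8], and quadrature nodes as optimization grids in [7].

Neither bound settles the case of the smallest usable grids, those with $n+1$ points per axis. For Chebyshev points (2) gives order $n$, whereas (1) gives order $\log^d n$, which is also the order of the norm of Chebyshev hyperinterpolation [13]. For Chebyshev–Lobatto points (2) does not apply.

Becker, Klein, Slote, Volberg and Zhang [1, Theorem 1] proved that such grids do admit a bound independent of $d$; see [4] for recent work on the binary case. Their bound has the form $C^n$, where $C$ depends on the number and on the separation of the points on each axis. It also covers total degrees exceeding that number, under a restriction on the individual degrees, a regime that we do not consider.

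We show that for Chebyshev points the *lower* bound in (1) is an equality, for all $d$ and all $s>n$. The same holds for Gauss–Jacobi points with $\alpha\ge\beta\ge-1/2$ (Proposition 1), and it fails for $\alpha=\beta<-1/2$ (Proposition 3). In Section 3 we treat the grid $(\mathcal C_n)^d$, that is the case $m=1$ not covered by [9]. Section 4 contains the application to optimization.

As in [1], we average the polynomial over the grid with a one-parameter family of probability measures, and then extrapolate in the parameter. The new point is a family for which the average has degree $n$ in the parameter and is controlled precisely at the Gauss points, so that nothing is lost.

## 2 Norming constants of Gauss–Jacobi grids

Let $\mu$ be the probability measure on $[-1,1]$ proportional to $(1-y)^\alpha(1+y)^\beta dy$, where $\alpha,\beta>-1$. Let $R_j$ be its orthogonal polynomials, normalized by $R_j(1)=1$. We denote by $\mathcal G_s=\{t_1,\dots,t_s\}$ the zeros of $R_s$, by $\lambda_l$ the Gauss weights, and by $\ell_l$ the fundamental Lagrange polynomials. The Chebyshev points correspond to $\alpha=\beta=-1/2$.

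We need two classical facts. First, by [11, (15.3.1)] there is $\kappa>0$, independent of $l$, such that
$$\frac1{\lambda_l\,R_s'(t_l)^2}=\kappa\,(1-t_l^2).\tag{3}$$
The second is Gasper's product formula [6]. If $\alpha\ge\beta\ge-1/2$, then for all $x,z\in[-1,1]$ there is a probability measure $\sigma_{x,z}$ on $[-1,1]$ such that
$$R_j(x)R_j(z)=\int R_j\,d\sigma_{x,z},\qquad j\ge0.\tag{4}$$
In the Chebyshev case, (4) is the formula for a product of two cosines.

Our construction starts from the nonnegative polynomials of degree $2s-2$
$$H_l(y)=\frac{\ell_l(y)^2}{\lambda_l}=\kappa\,(1-t_l^2)\,\frac{R_s(y)^2}{(y-t_l)^2},\tag{5}$$
where the second expression follows from (3). Each of their moments can be written in two ways as a polynomial in the node $t_l$.

**Lemma 1** *For $0\le j\le2s-2$ there are univariate polynomials $V_j$ and $W_j$ with*
$$\deg V_j\le j,\quad V_j(1)=1,\qquad \deg W_j\le 2s-j,\quad W_j(1)=0,$$
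*such that*
$$b_{jl}:=\int H_lR_j\,d\mu=V_j(t_l)=W_j(t_l),\qquad 1\le l\le s .$$

**Proof.** For a polynomial $q$ of degree $k$, put
$$Dq(y,t)=\frac{q(y)-q(t)-q'(t)(y-t)}{(y-t)^2}.$$
This is a polynomial in $(y,t)$ of total degree at most $k-2$, and it is zero if $k\le1$.

The Gauss rule is exact in degree $2s-1$, so $\int H_l\,d\mu=1$ and $\int H_l(y)(y-t_l)\,d\mu(y)=0$. Expanding $R_j$ at $t_l$ and using (5), we get $b_{jl}=V_j(t_l)$ with
$$V_j(t)=R_j(t)+\kappa(1-t^2)\int R_s(y)^2\,DR_j(y,t)\,d\mu(y).$$
Clearly $\deg V_j\le j$ and $V_j(1)=1$.

Next, $R_s^2$ has a double zero at $t_l$, so (5) reads $H_l(y)=\kappa(1-t_l^2)\,D(R_s^2)(y,t_l)$. Hence $b_{jl}=W_j(t_l)$ with
$$W_j(t)=\kappa(1-t^2)\int D(R_s^2)(y,t)\,R_j(y)\,d\mu(y).$$
The monomials $y^at^b$ of $D(R_s^2)$ satisfy $a+b\le2s-2$, and by orthogonality only those with $a\ge j$ contribute. Thus $\deg W_j\le2s-j$, and $W_j(1)=0$. $\square$

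We call a finite set $Z\subset[-1,1]$ a *quadrature set of order $s$* if it carries weights $\omega_z>0$ such that $\sum_{z\in Z}\omega_zq(z)=\int q\,d\mu$ for all $q\in\mathbb P^1_{2s-1}$. Examples are $\mathcal G_s$ and, in the Chebyshev case, $\mathcal C_s$.

Setting $\eta_j=(\int R_j^2\,d\mu)^{-1}$, we have $H_l=\sum_j\eta_jb_{jl}R_j$. Define the kernels
$$A_l(x,z)=\sum_{j=0}^{2s-2}\eta_j\,b_{jl}\,R_j(x)R_j(z),\qquad 1\le l\le s.\tag{6}$$

**Lemma 2** *Let $\alpha\ge\beta\ge-1/2$, let $Z$ be a quadrature set of order $s$, and fix $x\in[-1,1]$. For each $l$, the numbers $\omega_zA_l(x,z)$, $z\in Z$, are nonnegative with sum $1$. For every polynomial $q$ of degree $k\le s-1$ there is a polynomial $Q$ of degree at most $k$ such that*
$$Q(1)=q(x),\qquad Q(t_l)=\sum_{z\in Z}\omega_zA_l(x,z)\,q(z),\quad 1\le l\le s.\tag{7}$$

**Proof.** By (4), $A_l(x,z)=\int H_l\,d\sigma_{x,z}\ge0$. Put $q_j=\eta_j\sum_z\omega_zq(z)R_j(z)$, so that the sum in (7) equals
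$$\sum_{j=0}^{2s-2}q_jR_j(x)\,b_{jl}.$$
For $j<2s-k$ the quadrature defining $q_j$ is exact. Hence $q=\sum_{j\le k}q_jR_j$, and $q_j=0$ for $k<j<2s-k$. We use the first representation of Lemma 1 for the low indices and the second for the high ones:
$$Q(t)=\sum_{j=0}^{k}q_jR_j(x)\,V_j(t)+\sum_{j=2s-k}^{2s-2}q_jR_j(x)\,W_j(t).$$
Every term has degree at most $k$, the values $Q(t_l)$ are the required ones, and $Q(1)=\sum_{j\le k}q_jR_j(x)=q(x)$.

For $q\equiv1$ we obtain $Q\equiv1$, which gives the assertion on the sum. $\square$

We can now reduce the multivariate problem to the evaluation of a univariate polynomial at an endpoint. For $n<s$, set
$$L(n,s)=\max\{P(1):\ P\in\mathbb P_n^1,\ \|P\|_{\mathcal G_s}\le1\}.\tag{8}$$

**Proposition 1** *Let $\alpha\ge\beta\ge-1/2$, $s\ge n+1$ and $d\ge1$. If $X=Z_1\times\dots\times Z_d$ is a product of quadrature sets of order $s$ for $\mu$, then*
$$\|p\|_K\le L(n,s)\,\|p\|_X,\qquad\forall p\in\mathbb P_n^d.\tag{9}$$
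*The constant is attained by the Gauss grid, that is*
$$c_n\big((\mathcal G_s)^d\big)=c_n(\mathcal G_s)=L(n,s).\tag{10}$$

**Proof.** Fix $x\in K$ and write $p(y)=\sum_{|k|\le n}a_ky_1^{k_1}\cdots y_d^{k_d}$. For $0\le j\le n$, let $Q_{i,j}$ be the polynomial given by Lemma 2 for the set $Z_i$, the point $x_i$ and the monomial of degree $j$. Then
$$P(t)=\sum_{|k|\le n}a_k\,Q_{1,k_1}(t)\cdots Q_{d,k_d}(t)$$
has degree at most $n$, and $P(1)=p(x)$. If $\omega^{(i)}$ denotes the weights of $Z_i$, then by (7)
$$P(t_l)=\sum_{z\in X}\Big(\prod_{i=1}^d\omega^{(i)}_{z_i}A_l(x_i,z_i)\Big)p(z).\tag{11}$$
This is a convex combination of values of $p$ on $X$. Therefore $\|P\|_{\mathcal G_s}\le\|p\|_X$, and $|p(x)|\le L(n,s)\|p\|_X$ by (8). This proves (9).

Finally, $L(n,s)\le c_n(\mathcal G_s)\le c_n((\mathcal G_s)^d)$ by (8) and (1), and (10) follows. $\square$

**Remark 1** For $s=n+1$, the constant in (10) is the univariate Lebesgue constant. For instance, the Gauss–Legendre grid with $(n+1)^d$ nodes has norming constant $\mathcal O(\sqrt n)$ uniformly in $d$ (cf. [11, §14.4]), whereas (1) gives order $n^{d/2}$.

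The case $d=1$ shows that, for $\alpha\ge\beta\ge-1/2$, the Lebesgue function of $\mathcal G_s$ attains its maximum at $x=1$. For Chebyshev points this is classical [10, §1.3].

**Remark 2** The proof provides a linear reconstruction formula. By the Hahn–Banach theorem there are numbers $\gamma_l$ with $\sum_l|\gamma_l|=L(n,s)$ and $P(1)=\sum_l\gamma_lP(t_l)$ on $\mathbb P_n^1$. For $s=n+1$ they are $\gamma_l=\ell_l(1)$. Let $\mathcal A_lp(x)$ denote the right-hand side of (11). The operator $\mathcal L=\sum_l\gamma_l\mathcal A_l$ uses only values on $X$ and reproduces $\mathbb P_n^d$, although its range is in general larger. Thus
$$\|f-\mathcal Lf\|_K\le(1+L(n,s))\min_{p\in\mathbb P_n^d}\|f-p\|_K,\qquad f\in C(K).$$

In the Chebyshev case we obtain the following explicit bounds.

**Proposition 2** *Let $\alpha=\beta=-1/2$ and $d\ge1$. Then*
$$c_n\big((\mathcal G_{n+1})^d\big)=\frac1{n+1}\sum_{l=1}^{n+1}\cot\frac{(2l-1)\pi}{4(n+1)}\le1+\frac2\pi\log(n+1).\tag{12}$$
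*Moreover, for every $s\ge n+1$,*
$$c_n\big((\mathcal C_s)^d\big)\le c_n\big((\mathcal G_s)^d\big)\le\frac2\pi\log\frac{s}{s-n}+\frac52 .\tag{13}$$

**Proof.** Formula (12) follows from (10) and the known expression and estimate of the Lebesgue constant of the Chebyshev points [10, §1.3]. The first inequality in (13) follows from Proposition 1, so it remains to bound $L(n,s)$.

Put $r=s-n$ and $w_l=(2l-1)\pi/(2s)$. The de la Vallée Poussin kernel
$$\Phi(w)=\frac{\sin(sw)\sin(rw)}{2r\sin^2(w/2)}$$
has degree $2s-n-1$, and its Fourier coefficients equal $1$ at the frequencies $|k|\le n$. By Gauss–Chebyshev quadrature,
$$P(1)=\frac1s\sum_{l=1}^s\Phi(w_l)P(\cos w_l),\qquad P\in\mathbb P_n^1.$$
On $(0,\pi)$ we have $|\Phi(w)|\le\cot(w/2)\le2/w$ and $|\Phi(w)|\le\pi^2/(2rw^2)$. Taking $M=\lceil s/r\rceil$, we get
$$L(n,s)\le\frac4\pi\sum_{l\le M}\frac1{2l-1}+\frac{2s}r\sum_{l>M}\frac1{(2l-1)^2}\le\frac4\pi+\frac2\pi\log(2M-1)+\frac{s}{2rM}.$$
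Since $2M-1\le3s/r$ and $\frac4\pi+\frac2\pi\log3+\frac12<\frac52$, (13) follows. $\square$

**Remark 3** A product grid with finite norming constant has at least $n+1$ points on each axis. Any $n+1$ points of $[-1,1]$ have Lebesgue constant at least $\frac12+\frac2\pi\log(n+1)$; see [12, Theorem 15.2]. Hence, in every dimension, the constant (12) is within an additive $1/2$ of the best one among product grids of minimal cardinality.

The identity (10) is not a general property of product grids. Among symmetric Jacobi weights, the Chebyshev weight lies exactly at the threshold.

**Proposition 3** *If $-1<\alpha=\beta<-1/2$, then $c_2((\mathcal G_3)^2)>c_2(\mathcal G_3)$. Also, $c_2((\mathcal C_2)^2)\ge9/7>5/4=c_2(\mathcal C_2)$.*

**Proof.** Both sets have the form $\{-1/\tau,0,1/\tau\}$, with $\tau^2=(2\alpha+5)/3\in(1,4/3)$ for $\mathcal G_3$ and $\tau=1$ for $\mathcal C_2$. After a dilation, we deal with $\{-1,0,1\}$ in $[-\tau,\tau]$. Its Lebesgue function is $1+|u|-u^2$ for $|u|\le1$ and $2u^2-1$ for $|u|\ge1$. The univariate constant is therefore $\max\{5/4,\,2\tau^2-1\}$.

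The polynomial $u^2+uv-v^2$ has modulus at most $1$ on $\{-1,0,1\}^2$ and equals $5\tau^2/4$ at $(\tau,\tau/2)$. This exceeds the univariate constant when $1<\tau^2<4/3$.

For $\tau=1$, take $1+\frac12(u-u^2+v+uv)-v^2$. It has modulus at most $1$ on $\{-1,0,1\}^2$ and equals $9/7$ at $(5/7,3/7)$. $\square$

## 3 The Chebyshev–Lobatto grid without oversampling

The set $\mathcal C_n$ is a quadrature set of order $n$ only, so Proposition 1 stops at degree $n-1$. In angular variables, the obstacle is that $\sin(nw)$ vanishes on the group
$$\Gamma=\tfrac\pi n\mathbb Z\ \ (\mathrm{mod}\ 2\pi).$$
A coefficient is therefore invisible along each diagonal of the grid. The next lemma recovers it from the rest of the grid, by averaging with perturbed discrete Poisson kernels.

**Lemma 3** *Let $n\ge2$ and $g(\phi)=\sum a_ke^{ik\cdot\phi}$, where the sum is over the nonnegative multi-indices with $k_1+\dots+k_d=n$. Assume that $a_k$ is real whenever $k$ has a single nonzero entry. Then*
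$$\|\operatorname{Im}g\|_{\Gamma^d}\le(23\log_2n+400)\,\|\operatorname{Re}g\|_{\Gamma^d}.$$

**Proof.** The assumptions are invariant under translation by $\Gamma^d$. It is thus enough to bound $|\operatorname{Im}g(0)|$ when $\|\operatorname{Re}g\|_{\Gamma^d}\le1$. For $\chi:\{0,\dots,n\}\to\mathbb C$, consider the real-linear functional
$$S(\chi)=\operatorname{Re}\sum_ka_k\,\chi\big(n-\max_jk_j\big).$$
Put $\rho_Y(y)=\min\{y/Y,1\}$. By the assumption on the coefficients, $\operatorname{Im}g(0)=-S(i\rho_1)$.

*Step 1: a sufficient condition for $|S(\chi)|\le1$.* Let $\zeta\in\mathbb C$ with $0<r=|\zeta|<1$. Suppose that $\chi(0)$ is real, that $\chi(y)=\zeta^n$ for $y\ge n/2$, and that, with $\delta(y)=\chi(y)-\chi(y-1)$,
$$\big|(1+r^2)\chi(0)-2\operatorname{Re}\chi(1)\big|+2\sum_{y=1}^{n-1}r^{-y}\big|r^2\delta(y)-\delta(y+1)\big|\le1-r^2.\tag{14}$$
We claim that $|S(\chi)|\le1$.

Set $v(j)=\zeta^{j-n}\chi(n-j)$ for $0\le j\le n$. Then $v(j)=\zeta^j$ for $j\le n/2$, and $v(n)$ is real. Extend $v$ by $v(-j)=\overline{v(j)}$ and with period $2n$. The function
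$$\nu(\phi)=\frac1{2n}\sum_{j\bmod2n}v(j)e^{-ij\phi},\qquad\phi\in\Gamma,$$
is real and satisfies $\sum_\phi\nu(\phi)e^{ij\phi}=v(j)$. In particular, its sum is $1$. With $u(j)=(1+r^2)v(j)-\zeta v(j-1)-\bar\zeta v(j+1)$, we have
$$2n\,|1-\zeta e^{-i\phi}|^2\,\nu(\phi)=\sum_{j\bmod 2n}u(j)e^{-ij\phi}.$$
Direct computation gives $u(-j)=\overline{u(j)}$ and
$$u(0)=1-r^2,\qquad u(n)=(1+r^2)\chi(0)-2\operatorname{Re}\chi(1),$$
$$u(n-y)=\zeta^{-y}\big(r^2\delta(y)-\delta(y+1)\big),\qquad1\le y\le n-1.$$
So (14) says that $u(0)\ge\sum_{j\ne0}|u(j)|$, and hence $\nu$ is a probability measure.

The mean of $\operatorname{Re}g$ with respect to $\nu^{\otimes d}$ is $\operatorname{Re}\sum_ka_k\prod_jv(k_j)$. All entries of $k$, except possibly the largest one $k^*$, are at most $n/2$. Therefore
$$\prod_jv(k_j)=\zeta^{n-k^*}v(k^*)=\chi(n-k^*).$$
The mean is thus $S(\chi)$, which proves the claim.

*Step 2: dyadic decomposition.* Choose $J\ge0$ with $2^J\le n/2<2^{J+1}$, and write
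$$\rho_1=\sum_{j=0}^{J-1}(\rho_{2^j}-\rho_{2^{j+1}})+\rho_{2^J}.$$
To check (14) we use
$$|r^2\delta(y)-\delta(y+1)|\le|\delta(y)-\delta(y+1)|+(1-r^2)|\delta(y)|,$$
together with $1-e^{-a/Y}\ge(1-e^{-a})/Y$, valid for $a>0$ and $Y\ge1$.

First let $Y=2^j$ with $j<J$, so that $n\ge4Y$. Take
$$\zeta=r=e^{-1/(2Y)},\qquad\chi=r^n\pm\frac i{23}(\rho_Y-\rho_{2Y}).$$
The increments of $\rho_Y-\rho_{2Y}$ are $1/(2Y)$ for $y\le Y$, then $-1/(2Y)$ for $Y<y\le2Y$, and then zero. Also $r^n\le e^{-2}$, $r^{-2Y}=e$ and $1-r^2\ge3/(5Y)$. The left-hand side of (14) is therefore at most
$$e^{-2}(1-r^2)+\frac{2e}{23}\Big(\frac3{2Y}+1-r^2\Big)\le\Big(e^{-2}+\frac{7e}{23}\Big)(1-r^2)<1-r^2 .$$
Applying Step 1 with both signs and subtracting, we get $|S(i(\rho_Y-\rho_{2Y}))|\le23$.

Now let $Y=2^J$, so that $2Y\le n<4Y$. Take
$$r=e^{-3/(2Y)},\qquad\zeta=re^{i\pi/(2n)},\qquad\chi=ir^n\rho_Y.$$
The first term of (14) vanishes, and the second is at most
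$$2r^{n-Y}\Big(\frac1Y+1-r^2\Big)\le2e^{-3/2}\Big(\frac1{1-e^{-3}}+1\Big)(1-r^2)<1-r^2.$$
Hence $|S(i\rho_Y)|\le r^{-n}<e^6<404$.

Summing up, $|\operatorname{Im}g(0)|\le23J+404$, and $J\le\log_2n-1$. $\square$

**Proposition 4** *For all $n\ge1$ and $d\ge1$,*
$$\frac2\pi\log(n+1)\le c_n\big((\mathcal C_n)^d\big)\le48\log n+570 .\tag{15}$$

**Proof.** The lower bound follows from (1) and Remark 3. For $n=1$ the constant is $1$, so let $n\ge2$, and let $p\in\mathbb P_n^d$ satisfy $|p|\le1$ on $(\mathcal C_n)^d$.

By (2), $\|p\|_K\le\sqrt2\,|p(x)|$ for some $x\in(\mathcal C_{2n})^d$. We freeze the coordinates of $x$ that belong to $\mathcal C_n$. This leaves a polynomial in fewer variables satisfying the same assumptions (if no variable is left, then $|p(x)|\le1$). With $h=\pi/n$, we may thus suppose that $x_j=\cos(\phi_j+h/2)$ for all $j$, where $\phi\in\Gamma^d$.

Write
$$f(\theta)=p(\cos\theta_1,\dots,\cos\theta_d)=\sum_{|k_1|+\dots+|k_d|\le n}a_ke^{ik\cdot\theta},\qquad a_k=a_{-k}\in\mathbb R.$$
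Let $g$ be the sum of the terms with $k_1+\dots+k_d=n$. Such multi-indices are nonnegative, so Lemma 3 applies to $g$.

For $\psi\in\Gamma^d$, the trigonometric polynomial $F_\psi(w)=f(\psi_1+w,\dots,\psi_d+w)$ has degree at most $n$, and $|F_\psi|\le1$ on $\Gamma$. Its terms of degree $n$ are
$$2\operatorname{Re}g(\psi)\cos(nw)-2\operatorname{Im}g(\psi)\sin(nw).$$
It follows that
$$|2\operatorname{Re}g(\psi)|=\Big|\frac1{2n}\sum_{j=0}^{2n-1}(-1)^jF_\psi(jh)\Big|\le1 .$$
As $\psi$ is arbitrary, Lemma 3 gives $|2\operatorname{Im}g(\phi)|\le23\log_2n+400$.

The polynomial $G(w)=F_\phi(w)+2\operatorname{Im}g(\phi)\sin(nw)$ has no term in $\sin(nw)$ and agrees with $F_\phi$ on $\Gamma$. By trigonometric interpolation at $2n$ equispaced points,
$$G(w)=\sum_{j=0}^{2n-1}F_\phi(jh)\,\frac{\sin(n(w-jh))}{2n\tan((w-jh)/2)} .$$
Using the estimate in (12), we obtain
$$|G(h/2)|\le\frac1n\sum_{l=1}^n\cot\frac{(2l-1)\pi}{4n}\le1+\frac2\pi\log n.$$
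Since $p(x)=F_\phi(h/2)$, we conclude that
$$\|p\|_K\le\sqrt2\,\Big(401+\frac2\pi\log n+23\log_2n\Big)\le48\log n+570.\qquad\square$$

**Remark 4** The numerical constants in (15) have not been optimized. Proposition 4 determines the order of $\sup_dc_n((\mathcal C_n)^d)$, but we do not know its exact value or its leading coefficient.

## 4 Optimization on Chebyshev and Gauss–Jacobi grids

We can now give the best constant, on Gauss grids, in interval estimates of the type used in [9, 14]. Denote by $p_{max},p_{min}$ the extrema of $p$ on $K$, and by $\tilde p_{max},\tilde p_{min}$ its extrema on the grid $X$.

**Proposition 5** *Under the assumptions of Proposition 1, and with $L=L(n,s)$, every $p\in\mathbb P_n^d$ satisfies*
$$E:=\max\{p_{max}-\tilde p_{max},\ \tilde p_{min}-p_{min}\}\le\frac{L-1}2\,(\tilde p_{max}-\tilde p_{min}),\tag{16}$$
*and consequently*
$$E\le\frac{L-1}{L+1}\,(p_{max}-p_{min}).\tag{17}$$
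*For $X=(\mathcal G_s)^d$, the factor in (16) is best possible in every dimension.*

**Proof.** Applying (9) to $p-(\tilde p_{max}+\tilde p_{min})/2$ gives (16). Inserting $\tilde p_{max}-\tilde p_{min}\le p_{max}-p_{min}-E$ in (16) gives (17).

On the Gauss grid take $p(x)=P(x_1)$, where $P$ is extremal in (8). Then $E\ge L-1$ and $\tilde p_{max}-\tilde p_{min}\le2$, so the factor in (16) cannot be lowered. $\square$

The same proof gives (16) and (17) on $(\mathcal C_n)^d$, with $L$ replaced by the upper bound in (15).

Let us compare these results with the earlier bounds in the Chebyshev case. If $s=mn$ with an integer $m\ge2$, the polynomial $T_n$ and (2) show that $L(n,s)=1/\cos(\pi/(2m))$, so Proposition 1 recovers the constant of [9]. As $s/n$ approaches $1$, the bound (2) grows like $s/(s-n)$, while (13) grows only like its logarithm. Table 1 displays the extreme case $s=n+1$.

Table 1: Norming constant of the grid of $(n+1)^d$ Chebyshev points, and earlier upper bounds (rounded values).

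| $n$ | 2 | 4 | 8 | 16 | 32 | 64 |
|---|---|---|---|---|---|---|
| exact value (12), every $d$ | 1.67 | 1.99 | 2.36 | 2.77 | 3.19 | 3.62 |
| bound (2), every $d$ | 2.00 | 3.24 | 5.76 | 10.8 | 21.0 | 41.4 |
| bound (1), $d=3$ | 4.63 | 7.87 | 13.2 | 21.2 | 32.4 | 47.4 |
| bound (1), $d=10$ | 1.7e2 | 9.7e2 | 5.4e3 | 2.6e4 | 1.1e5 | 3.9e5 |

For example, the range of a quartic polynomial on the hypercube is at most twice as long as the range of its values at the $5^d$ Chebyshev nodes, for every $d$. Grid search remains exponentially expensive in the dimension. However, since the estimates transfer to any box by an affine change of each variable, the smallest Chebyshev grid already gives rigorous enclosures of the kind needed in branch and bound methods [14].

## References

[1] L. Becker, O. Klein, J. Slote, A. Volberg and H. Zhang, Dimension-free discretizations of the uniform norm by small product sets, Invent. Math. 239 (2025), 469–503.

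[2] L. Białas-Cież, D.J. Kenne, A. Sommariva and M. Vianello, Evaluating Lebesgue constants by Chebyshev polynomial meshes on cube, simplex and ball, arXiv:2311.18656.

[3] J.-P. Calvi and N. Levenberg, Uniform approximation by discrete least squares polynomials, J. Approx. Theory 152 (2008), 82–100.

[4] L.M. Castaño-Marín, D. Núñez-Alarcón and J. Santos, Binary dimension-free discretization and polynomial complexification on real cubes, arXiv:2609.30587.

[5] H. Ehlich and K. Zeller, Schwankung von Polynomen zwischen Gitterpunkten, Math. Z. 86 (1964), 41–44.

[6] G. Gasper, Positivity and the convolution structure for Jacobi series, Ann. of Math. 93 (1971), 112–118.

[7] A. Martinez, F. Piazzon, A. Sommariva and M. Vianello, Quadrature-based polynomial optimization, Optim. Lett. 14 (2020), 1027–1036.

[8] F. Piazzon and M. Vianello, Jacobi norming meshes, Math. Inequal. Appl. 19 (2016), 1089–1095.

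[9] F. Piazzon and M. Vianello, A note on total degree polynomial optimization by Chebyshev grids, Optim. Lett. 12 (2018), 63–71.

[10] T.J. Rivlin, Chebyshev Polynomials, 2nd ed., Wiley, New York, 1990.

[11] G. Szegő, Orthogonal Polynomials, 4th ed., Amer. Math. Soc., Providence, RI, 1975.

[12] L.N. Trefethen, Approximation Theory and Approximation Practice, SIAM, Philadelphia, 2013.

[13] H. Wang, K. Wang and X. Wang, On the norm of the hyperinterpolation operator on the $d$-dimensional cube, Comput. Math. Appl. 68 (2014), 632–638.

[14] J.F. Zhang and C.P. Kwong, Some applications of a polynomial inequality to global optimization, J. Optim. Theory Appl. 127 (2005), 193–205.
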